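# Worst-Case Out-of-Sample Risk Rates for a Less-Conservative Distributionally Robust Optimization Model with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The less-conservative distributionally robust model of Lin, Zhang and Shi protects a decision only against the scenarios inside a mean–covariance ellipsoid. We ask how likely a new scenario is to fall inside the ellipsoid and still cost more than the optimal value, when the ellipsoid and the decision are computed from the same $N$ i.i.d. scenarios. For convex losses, $n$ decision variables and $k$ random parameters, this risk has expectation $O((n+\min\{n,k^2\}\ln N)/N)$ under every distribution. For fixed $n$, $k$ and squared radius $\gamma>k-1$, the bound is attained in the worst case as $N\to\infty$, up to an absolute constant. For losses affine in the decision, with $n\ge2$, $k$ and $\gamma$ fixed, the worst case has the exact order $\ln\ln N/N$. A modified algorithm, which randomly enlarges a fixed threshold by a relative amount at most $\eta$, has expected risk $O(n\ln(2+1/\eta)/N)$.

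**Keywords:** distributionally robust optimization; scenario approach; outlier removal; out-of-sample guarantee

**MSC:** 90C15; 90C17

## 1. Introduction

The distribution in a stochastic program is often known only through a sample. Distributionally robust optimization (DRO) responds by guarding against every distribution in an ambiguity set. A smaller set gives a lower optimal value, and one then needs to know what that value still guarantees.

Ambiguity sets defined by moments originate with Scarf [1]. Delage and Ye [2] built such a set from the sample mean and covariance matrix. Lin, Zhang and Shi [3] proposed a less-conservative version, their model (19), in which the moment inequalities are imposed on each scenario separately. This model discards the scenarios outside an ellipsoid and minimizes the largest remaining loss, on the grounds that only outcomes inside the ellipsoid are of interest. Whether it protects against *future* outcomes inside the ellipsoid is not examined in [3].

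For an ellipsoid fixed in advance, the scenario approach [4,5] answers this question. With $n$ decision variables and $N$ scenarios, a new scenario is inside the ellipsoid and costs more than the optimal value with probability at most $(n+1)/(N+1)$. An estimated ellipsoid, however, depends on every scenario. Sampling-and-discarding bounds [6–8] concern the total violation probability, and they do not tend to zero when a fixed fraction of the sample is discarded. Recently, Calafiore [9] obtained guarantees under a stability assumption, and noted that it excludes removal rules driven by aggregate statistics, such as the distance from the sample mean. Stellato, Van Parys and Goulart [10] bound the probability of falling outside the estimated ellipsoid. For the risk inside it, a routine combination of sample compression [11] and Vapnik–Chervonenkis (VC) theory [12] gives $O((n+k^2)\ln N/N)$, where $k$ is the number of random parameters. We know of no sharper bound, and of no earlier example in which a fixed radius destroys the rate $1/N$.

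This paper makes three contributions, all for i.i.d. scenarios and convex losses. Firstly, we replace the coefficient $n+k^2$ of $\ln N/N$ by $\min\{n,k^2\}$. For a fixed squared radius $\gamma>k-1$, we show that this is asymptotically optimal up to an absolute constant. In particular, the classical rate already fails for the three-sigma rule with $n=k=1$. Secondly, for fixed dimensions and radius, we prove the rate $\ln\ln N/N$ for losses of finite VC dimension, and show that losses affine in the decision attain it when $n\ge2$. Thirdly, we give a randomized modification with rate $1/N$.

Section 2 describes the model and proves the upper bounds. Section 3 contains the lower bounds and the modified algorithm. Section 4 evaluates the bounds for a news vendor problem.

We write $A\preceq B$ if $B-A$ is positive semidefinite, $A^\dagger$ for the pseudoinverse and $\|\cdot\|$ for the Euclidean norm. The true distribution is $P$, while $\Pr$ and $\mathbb E$ refer to the sample and any auxiliary randomization. We put
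$$d=n+1,\qquad D=\frac{(k+1)(k+2)}2,\qquad \kappa_a(t)=\big(e(1+t/a)\big)^a ,$$
and note that $\sum_{i\le a}\binom Mi\le\min\{\kappa_a(M),(M+1)^a\}$.

## 2. Less-Conservative Model and Its Risk

Let $X\subset\mathbf R^n$ be nonempty, compact and convex. Let the real-valued loss $f(x,\xi)$ be continuous and convex in $x\in X$, and Borel in $\xi\in\mathbf R^k$. The scenarios $\xi_1,\dots,\xi_N$ are independent with an arbitrary common distribution $P$. As in [2], let
$$\mu_0=\frac1N\sum_j\xi_j,\qquad \Sigma_0=\frac1N\sum_j(\xi_j-\mu_0)(\xi_j-\mu_0)^T .$$
For $\gamma_1,\gamma_2>0$, the model of [3] is
$$\min_{x\in X}\max\Big\{\sum_jp_jf(x,\xi_j):\ p\ge0,\ \sum_jp_j=1,\ p_jg_i(\xi_j)\preceq0\ \text{ for all } j \text{ and } i=1,2\Big\},\tag{1}$$
where
$$g_1(\xi)=\begin{bmatrix}-\Sigma_0&\mu_0-\xi\\(\mu_0-\xi)^T&-\gamma_1\end{bmatrix},\qquad g_2(\xi)=(\xi-\mu_0)(\xi-\mu_0)^T-\gamma_2\Sigma_0 .$$
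Put $\gamma=\min\{\gamma_1,\gamma_2\}$. By the Schur complement, $p_j$ may be positive exactly when $\xi_j$ lies in
$$E_N=\{\xi:(\xi-\mu_0)(\xi-\mu_0)^T\preceq\gamma\Sigma_0\}.$$
We call these scenarios *retained*. Thus (1) minimizes the largest retained loss.

For a finite set $R$ of indices, let $\operatorname{sol}(R)=(x,v)$ consist of the least-norm minimizer and the minimum of $\max_{j\in R}f(\cdot,\xi_j)$ on $X$. If $R$ is empty, $v=-\infty$. For $y=(x,v)$, let $W(y)=\{\xi:f(x,\xi)>v\}$. With $y_N=(x_N,v_N)$ the solution for the retained set, the *risk* of (1) is
$$U_N=P\big(E_N\cap W(y_N)\big).\tag{2}$$

It is convenient to write $z=(1,\xi)$ and $z_j=(1,\xi_j)$. For $G\succeq0$, let $h_G(\xi)=z^TG^\dagger z$ if $z\in\operatorname{range}G$, and $h_G(\xi)=\infty$ otherwise. For $\tau>0$, let
$$E(G,\tau)=\{\xi:h_G(\xi)\le\tau\}=\{\xi:zz^T\preceq\tau G\}.$$
The change of variables $(1,\xi)\mapsto(1,\xi-\mu_0)$ turns $G_N=\sum_{j\le N}z_jz_j^T$ into $N\operatorname{diag}(1,\Sigma_0)$. Hence
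$$E_N=E(G_N,\tau),\qquad\tau=(1+\gamma)/N .$$

We use four standard facts. All set families below have Borel parametrizations by finitely many reals, so the events involved are universally measurable.

**(F1)** Every $R$ contains a *basis*, that is, a subset $B$ with $|B|\le d$ and $\operatorname{sol}(B)=\operatorname{sol}(R)$ [4]. To see this, let $\operatorname{sol}(R)=(x,v)$ and apply Helly's theorem in $\mathbf R^{n+1}$ to the epigraphs and the convex set $\{(x',t):t<v\}\cup\{(x',v):\|x'\|<\|x\|\}$.

**(F2)** If $B\subset R$, then $\operatorname{sol}(R)=\operatorname{sol}(B)$ if and only if no scenario of $R$ lies in $W(\operatorname{sol}(B))$.

**(F3)** A family of VC dimension at most $a$ cuts out at most $\sum_{i\le a}\binom Mi$ subsets of $M$ points [12]. The sets $\{\varphi\le0\}$, with $\varphi$ in an $a$-dimensional function space, form such a family [13]. Consequently, the sets $E(G,\tau)$ have VC dimension at most $D$. Indeed, on finitely many points $E(G,\tau)$ agrees with $\{z^T(G^\dagger+K\Pi)z\le\tau\}$, where $\Pi$ projects onto $\ker G$ and $K$ is large.

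**(F4)** Let $S$ be an i.i.d. sample of size $l$, and let $ul\ge8$. Let $\nu$ be the expected number of subsets that a family $\mathcal H$ cuts out of $2l$ i.i.d. points. Then
$$\Pr\{\text{some }H\in\mathcal H\text{ has }P(H)\ge u\text{ and }H\cap S=\emptyset\}\le2\nu\,2^{-ul/2}.$$
This is the double-sample argument [12]. With probability at least $1/2$, a second sample has at least $ul/2$ points in such an $H$. Random swaps between the samples put all points of a given subset of this size in the second sample with probability at most $2^{-ul/2}$.

The next two lemmas concern fixed points $\xi_1,\dots,\xi_M$. For an index set $I$, write $G_{-I}=\sum_{j\notin I}z_jz_j^T$ and $h_{-I}(j)=h_{G_{-I}}(\xi_j)$. Also write $W_y=\{j:\xi_j\in W(y)\}$. The first lemma is what removes the dependence on $k$.

**Lemma 1.** *Let $W\subset\{1,\dots,M\}$ and $1\le m<M$. There is at most one set $I\subset W$ of size $m$ for which some finite $\tau$ satisfies*
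$$h_{-I}(i)\le\tau\quad(i\in I),\qquad h_{-I}(j)>\tau\quad(j\in W\setminus I).\tag{3}$$

**Proof.** Suppose that $I\ne J$ are two such sets. Since $h_{-I}$ is finite on $I$, the range of $G_{-I}$ is the span of all the $z_j$. The same holds for $G_{-J}$, and we restrict both matrices to this span. Since $|I\setminus J|=|J\setminus I|\ge1$, condition (3) gives
$$\operatorname{tr}\big(G_{-I}^{-1}(G_{-J}-G_{-I})\big)=\sum_{i\in I\setminus J}h_{-I}(i)-\sum_{j\in J\setminus I}h_{-I}(j)<0 .$$
The eigenvalues $\sigma_l>0$ of $G_{-I}^{-1}G_{-J}$ therefore satisfy $\sum_l(\sigma_l-1)<0$. Exchanging $I$ and $J$ gives $\sum_l(\sigma_l^{-1}-1)<0$. Adding these inequalities contradicts $\sigma+\sigma^{-1}\ge2$. ∎

The second lemma is a weighted form of the sampling argument of Clarkson and Shor [14]. For $q\in[0,1]^M$, let $R(q)$ contain each index $j$ independently with probability $q_j$.

**Lemma 2.** *Let $q\in[0,1]^M$ and $\Delta>0$. For each $y$ in a finite set $\mathcal Y$ of solutions, let $q^y$ satisfy $0\le q^y\le q$ and $\sum_j(q_j-q_j^y)\le\Delta$. Then*
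$$\sum_{y\in\mathcal Y}\Pr\{\operatorname{sol}(R(q^y))=y\}\le\kappa_d(\Delta).$$

**Proof.** Let $b_y(q)$ be the probability that $R(q)$ contains a set of size at most $d$ with solution $y$. Such sets are disjoint from $W_y$. Hence (F1) and (F2) give
$$\Pr\{\operatorname{sol}(R(q))=y\}=b_y(q)\prod_{j\in W_y}(1-q_j),$$
and likewise for every other probability vector in place of $q$.

Put $\theta=d/(d+\Delta)$. Keeping each element of $R(q)$ with probability $\theta$ shows that $b_y(q^y)\le b_y(q)\le\theta^{-d}b_y(\theta q)$. Moreover,
$$1-q_j^y\le1-\theta q_j^y\le(1-\theta q_j)\exp\Big(\frac{\theta(q_j-q_j^y)}{1-\theta}\Big).$$
Since $\theta\Delta/(1-\theta)=d$, the term of $y$ is at most $(e/\theta)^d\Pr\{\operatorname{sol}(R(\theta q))=y\}$. These last probabilities sum to at most one. ∎

**Theorem 1.** *Let $\gamma>0$ be a constant or any measurable function of the sample. For every integer $m\ge1$,*
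$$\mathbb E\,U_N^m\le\binom{N+m}{m}^{-1}\min\big\{\kappa_d(N+m),\ \kappa_D(N+m)\,\kappa_d(m)\big\}.\tag{4}$$
*Consequently, with $\Lambda=d+\min\{d,D\}\ln(e+eN)$ and $0<\beta<1$,*
$$\mathbb E\,U_N\le\frac{e^3\lceil\Lambda\rceil}N,\qquad\Pr\Big\{U_N>\frac{e^3\lceil\Lambda+\ln(1/\beta)\rceil}N\Big\}\le\beta .\tag{5}$$

**Proof.** *Step 1.* Draw $M=N+m$ independent scenarios. For each index set $I$ of size $m$, apply (1) to the other $N$ scenarios. This gives an ellipsoid $E_{-I}$ and a solution $y_I$. Call $I$ *bad* if $\xi_i\in E_{-I}\cap W(y_I)$ for all $i\in I$. Each $I$ is bad with probability $\mathbb E\,U_N^m$, so it suffices to bound the number of bad sets.

*Step 2.* Let $I$ be bad. An index in $W_{y_I}\setminus I$ cannot have been retained, so its scenario lies outside $E_{-I}$. Thus (3) holds with $W=W_{y_I}$. By Lemma 1, distinct bad sets have distinct solutions. By (F1), there are at most $\kappa_d(M)$ solutions.

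*Step 3.* Alternatively, group the bad sets according to $T=\{j\le M:\xi_j\in E_{-I}\}$. By (F3), there are at most $\kappa_D(M)$ groups. Within one group, the solutions $y_I=\operatorname{sol}(T\setminus I)$ are distinct. Apply Lemma 2 with $q=\mathbf 1_T$, $q^{y_I}=\mathbf 1_{T\setminus I}$ and $\Delta=m$. Every term equals one, so the group has at most $\kappa_d(m)$ members. This proves (4).

*Step 4.* The derivative of $\ln\kappa_a$ is at most one. Hence the minimum in (4) is at most $e^{\Lambda+2m}$, and $\mathbb E\,U_N^m\le e^{\Lambda+2m}(m/N)^m$. Jensen's inequality with $m=\lceil\Lambda\rceil$ and Markov's inequality with $m=\lceil\Lambda+\ln(1/\beta)\rceil$ give (5). ∎

**Remark 1.** If $X$ is a single point and $\gamma$ is constant, then $\mathbb E\,U_N\le1/(N+1)$, just as for an ellipsoid fixed in advance. To see this, take $m=1$ and $G=\sum_{j\le N+1}z_jz_j^T$. A bad index $i$ satisfies $(1+\tau)z_iz_i^T\preceq\tau G$. If $i\ne j$ are both bad, then $z_jz_j^T+\tau z_iz_i^T\preceq\tau G$, so $j$ is retained when $i$ is left out. Hence $f(x,\xi_i)>f(x,\xi_j)$. The reverse inequality follows by symmetry, so at most one index is bad.

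We next consider losses for which the family of all sets $W(y)$ has VC dimension at most $V<\infty$. By (F3), losses affine in $x$ have this property with $V=n+2$.

**Theorem 2.** *Let $\gamma>0$ be constant, and let the sets $W(y)$ have VC dimension at most $V$. There are $C,c>0$, depending only on $n$, $k$ and $V$, such that for $N\ge3$ and $t>0$,*
$$\Pr\{NU_N\ge t\}\le C(\ln N)^{(D+V)/2}e^{-ct},\qquad\mathbb E\,U_N\le\frac{C\ln\ln N}N .$$

**Proof.** The constants may change from line to line. By enlarging $C$, we may assume that $N\ge2(d+1)$ and $t\ge64(d+1)$. Put $\varepsilon=t/N$, $N_1=\lfloor N/(d+1)\rfloor$ and $N_2=N-N_1$.

*Step 1.* Let $A$ and $B$ be independent samples of sizes $N_1$ and $N_2$. Let $G_A$ and $G_B$ be their sums of $zz^T$. For $T\succeq0$, let $y(B,T)$ be the solution for the points of $B$ in $E(G_B+T,\tau)$, and put
$$H(B,T)=E(G_B+T,\tau)\cap W(y(B,T)).$$
This set contains no point of $B$.

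Fix $d+1$ disjoint blocks of size $N_1$ in the original sample. A basis of the retained set misses one of them. If $A$ is that block and $B$ is its complement, (F2) gives $E_N\cap W(y_N)=H(B,G_A)$. This set contains no scenario at all. Therefore
$$\Pr\{U_N\ge\varepsilon\}\le(d+1)\pi,\qquad\pi:=\Pr\{P(H(B,G_A))\ge\varepsilon,\ H(B,G_A)\cap A=\emptyset\}.$$

Take $s=\lceil\ln N\rceil$ independent copies $B_1,\dots,B_s$ of $B$, independent also of $A$. Put $H_i=H(B_i,G_A)$ and $Z_i=H_1\cup\dots\cup H_i$, with $Z_0=\emptyset$. Let $\mathcal A$ be the event that every $H_i$ has measure at least $\varepsilon$ and misses $A$. Conditioning on $A$ and using Jensen's inequality gives $\Pr(\mathcal A)\ge\pi^s$.

*Step 2.* We first treat the case $P(Z_s)\ge s\varepsilon/4$. Condition on $B_1,\dots,B_s$ and consider the family $\{\bigcup_iH(B_i,T):T\succeq0\}$. The subset that a member cuts out of $2N_1$ given points is determined by at most $2sN$ conditions $zz^T\preceq\tau(G_{B_i}+T)$. Here $z$ ranges over the given points and the points of $B_i$. Each condition is decided by the signs of fewer than $2^{k+1}$ principal minors. These are polynomials of degree at most $k+1$ in the $D$ entries of $T$.

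By Warren's theorem, in the form given in [15], $l\ge D$ polynomials of degree at most $b$ in $D$ variables have at most $(8ebl/D)^D$ sign vectors. So the family cuts out at most $(CsN)^D$ subsets. Applying (F4) to $A$ gives
$$\Pr\{\mathcal A,\ P(Z_s)\ge s\varepsilon/4\}\le2(CsN)^D\,2^{-s\varepsilon N_1/8}.\tag{6}$$

*Step 3.* Suppose now that $\mathcal A$ holds and $P(Z_s)<s\varepsilon/4$. Fewer than $s/2$ indices satisfy $P(H_i\setminus Z_{i-1})\ge\varepsilon/2$. Hence more than $s/2$ of the events
$$O_i=\{P(Z_{i-1})<s\varepsilon/4,\ P(H_i\cap Z_{i-1})\ge\varepsilon/2\}$$
occur. As in Simon's analysis of majority votes [16], we use that $B_i$ is independent of the small region $Z_{i-1}$.

Condition on $A,B_1,\dots,B_{i-1}$, with $P(Z_{i-1})<s\varepsilon/4$. Among $2N_2$ independent points, the number $Y$ lying in $Z_{i-1}$ is binomial with mean at most $st/2$. By (F3), the sets $E(G,\tau)\cap W(y)\cap Z_{i-1}$ cut out at most $(Y+1)^{D+V}$ subsets. Since $H_i$ misses $B_i$, (F4) bounds the conditional probability of $O_i$ by
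$$\zeta=C(st)^{D+V}2^{-t/8}.$$
Successive conditioning and a union bound over sets of indices give
$$\Pr\{\mathcal A,\ P(Z_s)<s\varepsilon/4\}\le2^s\zeta^{s/2}.\tag{7}$$

*Step 4.* Add (6) and (7) and take $s$-th roots. Since $(sN)^{1/s}$ is bounded,
$$\pi\le C\,2^{-\varepsilon N_1/8}+2\sqrt\zeta\le C(\ln N)^{(D+V)/2}e^{-ct}.$$
This proves the tail bound. Integrating its minimum with one gives the bound on the expectation. ∎

## 3. Lower Bounds and a Modified Algorithm

Fix $n,k\ge1$ and a constant $\gamma>0$. Let $\mathcal R_N$ be the supremum of $\mathbb E\,U_N$ over all $X$, $f$ and $P$ allowed in Section 2. Let $\mathcal R_N^{\rm aff}$ be the supremum over losses affine in $x$, whose coefficients may be arbitrary Borel functions of $\xi$.

The lower bounds rest on one observation. The precise position of the boundary of $E_N$ can reveal which rare outcomes are missing from the sample, and the optimal decision can be made to depend on that position.

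**Lemma 3.** *Let $g\ge2$ be an integer and $r=\binom g2$. Put $k_0=1$ if $g=2$, and $k_0=g$ otherwise. Assume that $k\ge k_0$ and $\gamma>k_0-1$. Let the integer $L$ and the number $\lambda\ge1$ depend on $N$ so that $L\to\infty$ and $\lambda L\le(\ln N)/30$.*

*Then, for large $N$, there are vectors $a_1,\dots,a_r$, a finite set $\Gamma\subset(0,2)$, a distribution $P$ and a map $\mathcal D$ as follows. The support of $P$ consists of the origin, the "probes" $\rho a_l$ with $\rho\in\Gamma$, and $rL$ "rare atoms" of mass $\lambda/N$ each. All these points are distinct. The map $\mathcal D$ assigns a set of rare atoms to each point of $\Gamma^r$. With probability tending to one:*

*(a) every rare atom lies in $E_N$;*

*(b) for each $l$, some probe $\rho a_l$ is a retained scenario;*

*(c) if $\hat\rho_l$ is the largest such $\rho$, then $\mathcal D(\hat\rho)$ is the set of rare atoms absent from the sample.*

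**Proof.** Implied constants depend only on $g$ and $\gamma$.

*Step 1. The base configuration.* Let $a_1,\dots,a_r$ be the vectors $e_i+e_j\in\mathbf R^g$ with $i<j$. Their span has dimension $k_0$. We identify it with a subspace of $\mathbf R^k$ and compute in this subspace. The matrices $a_la_l^T$ are linearly independent. The linear functional $\ell$ given by half the coordinate sum satisfies $\ell(a_l)=1$. Put
$$S(p)=\sum_lp_la_la_l^T,\qquad F_l(p)=a_l^TS(p)^{-1}a_l,\qquad p_l^0=\frac{k_0}{r(1+\gamma)},\qquad\alpha_0=1-\sum_lp_l^0>0 .$$
Symmetry and the identity $\sum_lp_lF_l(p)=k_0$ give $F_l(p^0)=1+\gamma$.

The Jacobian of $F$ has entries $-(a_l^TS^{-1}a_i)^2$. It is minus the Gram matrix of the independent matrices $S^{-1/2}a_la_l^TS^{-1/2}$, so it is nonsingular. Thus $F$ has a Lipschitz inverse near $p^0$.

The function $(1+\gamma)\rho^2+(1-\rho)^2/\alpha_0$ equals $1+\gamma$ at $\rho=1$ and has positive derivative there. Choose a compact interval $\Theta\subset(0,1)$ of positive length such that the function is less than $1+\gamma$ at $\rho=\sqrt\theta$ for all $\theta\in\Theta$.

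*Step 2. The distribution.* Let $\mathcal C$ be the set of nonnegative integer vectors of length $L$ with sum at most $2\lambda L$. Then $|\mathcal C|^2\le2^{6\lambda L}\le N^{0.14}$. There are $\theta_1,\dots,\theta_L\in\Theta$ such that
$$\operatorname{dist}\big((c-c')^T\theta,\ \mathbf Z\big)>N^{-1/7}\qquad\text{for all distinct }c,c'\in\mathcal C .\tag{8}$$
Indeed, for independent uniform $\theta_i$, a given pair fails with probability at most $2N^{-1/7}/|\Theta|$, and $0.14<1/7$. In particular, the $\theta_i$ are distinct.

Put
$$w=N^{-1/2}\ln N,\qquad\delta=N^{-23/20},\qquad\Gamma=(1+\delta\mathbf Z)\cap[1-w,1+w].$$
Give the origin mass $\alpha_0$. Divide the mass $p_l^0$ on the ray through $a_l$ as follows. Each rare atom $\sqrt{\theta_i}\,a_l$ receives $\lambda/N$. A mass $N^{-1/3}$ is spread uniformly over the probes $\rho a_l$. The rest is added to the probe $a_l$.

*Step 3. A likely event.* Let $c_l$ be the vector of sample counts of the rare atoms on ray $l$. With probability tending to one, all the following statements hold.

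- Every probe is sampled. There are $O(N^{13/20}\ln N)$ probes, each with expected count at least $N^{1/60}/(3\ln N)$.
- The counts at the origin and on each ray are within $\sqrt{N\ln N}$ of their means. Each ray has at most $2N^{2/3}$ sample points at probes with $\rho\ne1$, and $c_l\in\mathcal C$. These statements follow from Chebyshev's inequality.
- On each ray, the sum of $\rho^2-1$ over the sample points at probes has absolute value at most $N^{-3/20}$. Indeed, $\Gamma$ is symmetric about $1$, so the mean and variance of this sum are both $O(N^{2/3}w^2)=O(N^{-1/3}\ln^2N)$.

We work on this event. Let $N\hat p_l$ be the sum of $\rho^2$ over all sample points $\rho a_l$ on ray $l$. Then $\hat p=p^0+o(w)$ and
$$\operatorname{dist}\big(N\hat p_l-c_l^T\theta,\ \mathbf Z\big)\le N^{-3/20}.\tag{9}$$

*Step 4. Reading the boundary.* Replace $(1,\xi)$ by the linearly equivalent coordinates $(1-\ell(\xi),\xi)$. Then
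$$\frac{G_N}N=\begin{bmatrix}\alpha&b^T\\b&\hat S\end{bmatrix},\qquad\hat S=S(\hat p),\qquad\alpha=\alpha_0+O(w),\qquad\|b\|=O(N^{-1/3}w).$$
The Schur complement formula gives
$$Nh_{G_N}(\rho a_l)=\rho^2F_l(\hat p)+\frac{(1-\rho-\rho\,b^T\hat S^{-1}a_l)^2}{\alpha-b^T\hat S^{-1}b}.$$
The right side converges, uniformly on $[0,2]$, to the function in Step 1. This proves (a).

Put $\chi(\rho)=\rho^{-2}\big(1+\gamma-(1-\rho)^2/\alpha_0\big)$. Since $w\|b\|+w^3=o(\delta)$, uniformly for $\rho\in\Gamma$ we have
$$Nh_{G_N}(\rho a_l)-(1+\gamma)=\rho^2\big(F_l(\hat p)-\chi(\rho)\big)+o(\delta).\tag{10}$$
Here $\chi(1)=1+\gamma$, $\chi'(1)<0$ and $F_l(\hat p)=1+\gamma+o(w)$. So the first probe on each ray is inside $E_N$ and the last is outside. This proves (b).

The probe at $\hat\rho_l$ is inside $E_N$, and the probe at $\hat\rho_l+\delta$ is outside. Hence (10) gives $F_l(\hat p)=\chi(\hat\rho_l)+O(\delta)$. Consider two samples in our event with the same $\hat\rho$. By Step 1, their vectors $N\hat p$ differ by $O(N\delta)=O(N^{-3/20})$. Since $3/20>1/7$, (8) and (9) force their count vectors $c_l$ to coincide. Thus $\hat\rho$ determines the set of absent rare atoms. Define $\mathcal D(\hat\rho)$ to be this set, and let $\mathcal D$ be empty at the remaining points of $\Gamma^r$. ∎

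**Theorem 3.** *Fix $n,k\ge1$ and $\gamma>0$.*

*(i) If $\gamma>k-1$, then*
$$\liminf_{N\to\infty}\frac{N\mathcal R_N}{\ln N}\ge\frac{\min\{n,k^2\}}{330}.$$
*For every $\gamma>0$, this lower limit is at least $1/(30e)$. Both bounds hold with losses that are smooth and strongly convex in $x$.*

*(ii) If $n\ge2$, then*
$$\liminf_{N\to\infty}\frac{N\mathcal R_N^{\rm aff}}{\ln\ln N}\ge\frac14 .$$

**Proof.** It suffices to define $f$ on the finite support of $P$. Unused decision coordinates are fixed at zero.

(i) Apply Lemma 3 with $r\le n$, $\lambda=1$ and $L=\lfloor(\ln N)/30\rfloor$. Let $X=[0,2]^r$. For each rare atom $\omega$, choose a smooth function $\psi_\omega\ge0$ with Hessian of norm at most one such that, for $\rho\in\Gamma^r$,
$$\psi_\omega(\rho)>0\iff\omega\in\mathcal D(\rho).$$
A small multiple of a sum of bump functions will do. Define
$$f(x,0)=\|x\|^2,\qquad f(x,\rho a_l)=\|x\|^2+4r(\rho-x_l),\qquad f(x,\omega)=\|x\|^2+\psi_\omega(x).$$
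These losses are smooth and strongly convex.

With probability tending to one, (a)–(c) hold and some rare atom is sampled, and hence retained. Put $\sigma=\max\{0,\max_l(\hat\rho_l-x_l)\}$. Since $0<\hat\rho_l<2$, the largest retained loss at $x$ is at least
$$\|x\|^2+4r\sigma\ge\|\hat\rho\|^2+\|x-\hat\rho\|^2 .$$
At $x=\hat\rho$, every retained loss is at most $\|\hat\rho\|^2$, by (c). Hence $y_N=(\hat\rho,\|\hat\rho\|^2)$, and every absent rare atom lies in $E_N\cap W(y_N)$.

The number of absent rare atoms is at most $rL$ and has mean $rL(1-1/N)^N$. Therefore
$$\mathbb E\,U_N\ge(1-o(1))\frac{r\ln N}{30eN}.$$
The choice $g=2$ is allowed for every $\gamma>0$. If $\gamma>k-1$, take the largest $g\ge2$ with $\binom g2\le n$ and $g\le\max\{k,2\}$. Then either $n<\binom{g+1}2\le3r$ or $k^2\le g^2\le4r$. Thus $r\ge\min\{n,k^2\}/4$, and $120e<330$.

(ii) Apply Lemma 3 with $g=2$, $L=\lceil\sqrt{\ln N}\rceil$ and $\lambda=\frac12\ln L$. The number of absent rare atoms has mean $(1+o(1))\sqrt L$. Its variance is at most its mean, because the absence events are negatively correlated. So some rare atom is absent with probability tending to one.

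Let $X$ be the unit disc, and let $u_1,\dots,u_L$ be distinct unit vectors. For $\rho\in\Gamma$, let $\nu(\rho)\in\{1,\dots,|\Gamma|\}$ be its rank in increasing order. Let $i(\rho)$ be the index of an atom in $\mathcal D(\rho)$, or $1$ if that set is empty. Put
$$f(x,0)=0,\qquad f(x,\rho a_1)=3\nu(\rho)-u_{i(\rho)}^Tx .$$
Give the $i$-th rare atom an affine loss that exceeds $3|\Gamma|$ at $u_i$ and is nonpositive at every other $u_j$. This is possible because a line strictly separates $u_i$ from the others.

Suppose that (a)–(c) hold and some rare atom is absent. The loss of the probe $\hat\rho a_1$ has minimum $3\nu(\hat\rho)-1$, attained only at $u_{i(\hat\rho)}$. No retained loss is larger at that point. Hence $y_N=(u_{i(\hat\rho)},\,3\nu(\hat\rho)-1)$, and the absent atom $i(\hat\rho)$ lies in $E_N\cap W(y_N)$. Thus, with probability tending to one, $U_N\ge\lambda/N\ge(\ln\ln N)/(4N)$. ∎

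**Remark 2.** Since $\min\{d,D\}\le3\min\{n,k^2\}$, Theorems 1–3 give, for all sufficiently large $N$,
$$\mathcal R_N\asymp\min\{n,k^2\}\frac{\ln N}N\quad(\gamma>k-1),\qquad\mathcal R_N^{\rm aff}\asymp\frac{\ln\ln N}N\quad(n\ge2).$$
The constants are absolute in the first relation and depend on $n$ and $k$ in the second. The examples depend on $N$ and need very large $N$. They limit what a distribution-free guarantee can say, and do not describe typical data.

The examples require the boundary to be read very precisely. The algorithm in Table 1 blurs it.

**Table 1.** The modified algorithm, for constants $\gamma,\eta>0$.

| Step | Operation |
|---|---|
| 1 | Compute $\mu_0$, $\Sigma_0$ and $t_j=1+(\xi_j-\mu_0)^T\Sigma_0^\dagger(\xi_j-\mu_0)$ for $j=1,\dots,N$. |
| 2 | Draw $u_1,\dots,u_N$ independently and uniformly from $[0,1]$. |
| 3 | Set $\tilde R=\{j:t_j\le(1+\gamma)(1+\eta u_j)\}$. |
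| 4 | Return $\tilde y_N=(\tilde x_N,\tilde v_N)=\operatorname{sol}(\tilde R)$. |

Every scenario in $E_N$ is still retained. The value $\tilde v_N$ lies between the values of (1) for $\gamma$ and for $\gamma+\eta(1+\gamma)$. We measure the risk on the original ellipsoid, $\tilde U_N=P(E_N\cap W(\tilde y_N))$.

**Theorem 4.** *For the algorithm in Table 1 and every integer $m\ge1$,*
$$\mathbb E\,\tilde U_N^m\le\binom{N+m}m^{-1}\kappa_d(m+m/\eta).\tag{11}$$
*Consequently, with $\tilde\Lambda=d\ln(e+e/\eta)$ and $0<\beta<1$,*
$$\mathbb E\,\tilde U_N\le\frac{e^2\lceil\tilde\Lambda\rceil}N,\qquad\Pr\Big\{\tilde U_N>\frac{e^2\lceil\tilde\Lambda+\ln(1/\beta)\rceil}N\Big\}\le\beta .$$

**Proof.** Define bad sets as in the proof of Theorem 1, now using the modified algorithm, and condition on the $M=N+m$ scenarios. Let $G=\sum_{j\le M}z_jz_j^T$ and $h(j)=h_G(\xi_j)$. The function $\phi(t)=\Pr\{t\le\tau(1+\eta u_1)\}$ is nonincreasing, with Lipschitz constant $1/(\eta\tau)$. Put
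$$q_j=\phi(h(j)),\qquad q_j^I=\phi(h_{-I}(j))\ \ (j\notin I),\qquad q_j^I=0\ \ (j\in I).$$
When $I$ is left out, the retained set is distributed as $R(q^I)$.

Call a pair $(I,y)$ admissible if $I\subset W_y$ and (3) holds with $W=W_y$ and $\tau=(1+\gamma)/N$. This property does not depend on the $u_j$. If $I$ is bad with solution $y$, then $(I,y)$ is admissible, because scenarios inside the ellipsoid are always retained. The conditional expected number of bad sets is therefore at most
$$\sum_{(I,y)\text{ admissible}}\Pr\{\operatorname{sol}(R(q^I))=y\}.$$
By Lemma 1, each $y$ occurs at most once in this sum.

For an admissible pair, $G_{-I}\preceq G$ and the two matrices have the same range. Hence $h_{-I}\ge h$ and $\sum_{j\notin I}h_{-I}(j)=\operatorname{rank}G=\sum_jh(j)$. It follows that
$$\sum_{j\notin I}\big(h_{-I}(j)-h(j)\big)=\sum_{i\in I}h(i)\le m\tau .$$
Thus $q^I\le q$ and $\sum_j(q_j-q_j^I)\le m+m/\eta$. Lemma 2 now gives (11).

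Finally, $\kappa_d(m+m/\eta)\le(1+1/\eta)^d\kappa_d(m)\le e^{\tilde\Lambda+m}$. The two consequences follow as in Step 4 of Theorem 1. ∎

**Remark 3.** The logarithmic dependence on $\eta$ cannot be improved. For $\eta=N^{-2}$, the randomization is absorbed by the error term in (10), so the proof of Theorem 3(i) applies unchanged. The rate $1/N$ can also be obtained from [4] by estimating the ellipsoid on one half of the sample and optimizing on the other. That procedure changes the ellipsoid and ignores the losses of half the scenarios.

## 4. A News Vendor Example

The risk-averse news vendor problem tested in [3] has a loss of the form
$$f(x,\xi)=\exp\big(a^Tx+b^T(x-\xi)_+\big),\qquad b\ge0,$$
where $x$ and $\xi$ are the vectors of orders and demands. It is convex in $x$, so Theorems 1 and 4 apply. For $v>0$, the condition $f(x,\xi)>v$ is a fixed Boolean combination of linear inequalities in $(x,\ln v,\xi)$. The sets $W(y)$ therefore have finite VC dimension [15]. Theorem 2 gives $\mathbb E\,U_N=O(\ln\ln N/N)$, uniformly over all demand distributions.

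The moment bounds also give explicit certificates. By Markov's inequality, a bound $\mathbb E\,U^m\le K/\binom{N+m}m$ implies $\Pr\{U>\varepsilon\}\le K\,m!/(N\varepsilon)^m$. Table 2 evaluates this for $n=k=12$ and $N=10^4$. Its entries are values of the bounds, not simulation results.

**Table 2.** Risk bounds that hold with confidence $0.999$ for every demand distribution.

| Method | Inequality | $m$ | Risk bound |
|---|---|---|---|
| Model (1) | (4) | 110 | 0.0110 |
| Table 1 with $\eta=0.1$ | (11) | 75 | 0.0078 |

In the first row, $\ln K\approx100$. A union bound over the ellipsoids, which Lemma 1 avoids, would add about $\ln\kappa_D(N)\approx520$ to this number.

## 5. Conclusions

We have determined the worst-case order of the out-of-sample risk of the less-conservative model of [3] when its moments are estimated from its own i.i.d. scenarios. For fixed dimensions and radius, the order is $\min\{n,k^2\}\ln N/N$ for convex losses with $\gamma>k-1$. It is $\ln\ln N/N$ for losses affine in the decision with $n\ge2$. The excess over $1/N$ requires both estimation and optimization: it disappears if either the ellipsoid or the decision is fixed in advance. Randomizing the threshold by a fixed relative amount also removes it.

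The best constants remain open. So do the dependence on $k$ when $\gamma\le k-1$, and the rate for affine losses with one decision variable.
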